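# Undecidability of Stability and $\mathcal H_\infty$ Performance of Stochastic Linear Networked and Quantized Control Systems under the Try-Once-Discard Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an algorithm can decide mean-square stability of linear networked and quantized control systems under the Try-Once-Discard protocol. Fix any network with bounded transmission intervals, Bernoulli losses with positive success probabilities, and delays that end at least a fixed positive time before the next transmission. From a Turing machine we construct a continuous-time plant and a static stabilizing controller that share this network through 16 nodes. If the machine halts from every configuration, the loop is exponentially mean-square input-to-state stable and has a finite $\mathcal H_\infty$ level with respect to the quantization error. Otherwise, its second moment grows exponentially from some initial state. Hence, for plants of unrestricted order, both properties are undecidable on every such network. Moreover, given a lower bound on the intervals, no algorithm approximates the maximally allowable transmission interval within a constant factor.

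## I. Introduction

In a networked and quantized control system (NQCS), sensors and actuators take turns on a shared medium, and their data are sampled irregularly, quantized, delayed and sometimes lost. The standard state-dependent access rule is the Try-Once-Discard (TOD) protocol [1], which serves the node with the largest network-induced error. The basic task of the analysis is to find the intervals, delays and loss rates that a given loop tolerates, and in particular its maximally allowable transmission interval (MATI).

For periodic protocols and i.i.d. timing, the second moments obey a linear recursion, so mean-square stability is a spectral radius condition. For TOD, the tests in use are sufficient conditions. They come from emulation [1]–[4], time-delay models [5], and switched or stochastic models analyzed by linear matrix inequalities (LMIs) [6]–[8]. Ren and Xiong [9] treat random intervals, delays, losses and quantization together. They propose LMIs for exponential mean-square input-to-state stability (EMSISS) and $\mathcal H_\infty$ performance, based on an overapproximation that can be refined at will. This raises the question whether some refinement, or some richer class of Lyapunov functions, yields an exact test.

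Stability is known to be undecidable for saturated linear systems [10], linear model predictive control [11] and continuous-time systems under arbitrary switching [12]. It is also undecidable for priority queueing networks with deterministic times and a given initial state [13]. These results do not cover TOD, where a switch can only refresh a held value, and their reductions use deterministic dynamics. Randomness matters here: reachability remains undecidable for general stochastic hybrid systems [14], whereas noise can make long-term behavior computable [15]. To our knowledge, undecidability under TOD has not been shown even for a periodic, lossless network.

Our first contribution is to prove that no exact test exists for the model of [9], on any network satisfying Assumption 1 below. This holds with 16 nodes and a static controller that stabilizes the plant without the network; the plant order is unrestricted. No algorithm can even separate loops that are EMSISS on all networks in a prescribed class from loops that diverge exponentially in mean square on all of them.

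Our second contribution is the construction behind this result. As in [10], we start from Hooper's theorem [16] and encode the tape by real numbers [17]. Three further mechanisms are needed. Data are moved by pulses into integrators, so that random timing changes only their length and not their direction. A chain of auxiliary signals makes TOD execute a fixed program. Finally, an amplifier can grow during only one stretch of time, after which it decays whatever the losses are. This prevents random events from restarting a computation that has halted.

Section II formulates the problem, and Section III gives the construction. Section IV analyzes its stability and performance. Section V derives the undecidability results, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, $v^{(i)}$ is the $i$-th entry of $v$, and $(x,y)$ is a stacked vector. $\mathbb P$ and $\mathbb E$ denote probability and expectation.

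## II. System Model and Problem Formulation

Consider the plant and static controller
$$\dot x_{\rm p}=A_{\rm p}x_{\rm p}+B_{\rm p}\hat u,\qquad y=C_{\rm p}x_{\rm p},\qquad u=D_{\rm c}\hat y, \tag{1}$$
where $\hat y$ and $\hat u$ are the values last received, held constant between arrivals.

### A. Information Transmission

The entries of $y$ are partitioned into sensor nodes and those of $u$ into actuator nodes. *Slot* $k$ is the interval $[t_k,t_{k+1})$, of length $h_k$. At $t_k$, one node $\sigma_k$ sends its current value plus its part of the quantization error $\bar\epsilon_k$. A sensor packet is delivered if $\alpha_k=1$, and an actuator packet if $\beta_k=1$. A delivered packet replaces the held value at $t_k+\tau_k$, and we then say that the node is *updated* in slot $k$.

Fix rational numbers $0<\varepsilon\le\bar h$ and $0<\bar p\le1$.

**Assumption 1.** For all $k$, $\tau_k\ge0$ and $\tau_k+\varepsilon\le h_k\le\bar h$. The variables $\alpha_k,\beta_k$ are independent Bernoulli variables with means $\bar\alpha,\bar\beta\in[\bar p,1]$. There is a filtration $(\mathcal F_k)$ such that $h_k,\tau_k,\sigma_k$ are $\mathcal F_k$-measurable, while $(\alpha_k,\beta_k)$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$.

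**Remark 1.** For suitable $\varepsilon$ and $\bar h$, this covers i.i.d. timing, independent of the losses, with any law supported in a compact subset of $\{0\le\tau<h\}$. It also covers worst-case timing in such a set, and lossless networks. The uniform gap $h_k-\tau_k\ge\varepsilon$ is not required in [9]. □

### B. Time-scheduling Protocol

Let $e:=(y-\hat y,u-\hat u)$, and let $e_i$ be the part of $e$ that belongs to node $i$. The TOD protocol is
$$\sigma_k\in\arg\max_i\|e_i(t_k)+\bar\epsilon_{k,i}\|. \tag{2}$$
We call the norm in (2) the *priority* of node $i$. Our results hold for every way of breaking ties. Values at $t_k$ are taken before the update of slot $k$.

### C. Problem Statement

Put $\bar x_k:=(x_{\rm p},\hat y,\hat u)(t_k)$ and $\bar z_k:=(y,u)(t_k)$. As in the definitions of [9], the sequence $(\bar\epsilon_k)$ is treated as an input.

**Definition 1.** The loop is *EMSISS* if there are $c_1,c_2,\gamma_1>0$ such that, for all initial states and inputs,
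$$\mathbb E\|\bar x_k\|^2\le c_1e^{-c_2k}\|\bar x_0\|^2+\gamma_1\sup_{j<k}\|\bar\epsilon_j\|^2. \tag{3}$$
It has a *finite $\mathcal H_\infty$ level* if there are $c_3,\gamma_2>0$ such that, for all initial states and inputs,
$$\sum_k\mathbb E\|\bar z_k\|^2\le c_3\|\bar x_0\|^2+\gamma_2\sum_k\|\bar\epsilon_k\|^2. \tag{4}$$

The problem is to decide these properties from rational matrices in (1) and the partition into nodes.

## III. Construction of the Networked System

### A. Encoding of a Turing Machine

A deterministic one-tape Turing machine is *mortal* if it halts from every configuration, with any state and any two-sided infinite tape. Otherwise it is *immortal*. Hooper [16] proved that no algorithm decides mortality. By compactness, the runs of a mortal machine have bounded length.

For $\Gamma\ge1$, define the cone
$$\mathcal K:=\{(\zeta_0,\zeta')\in\mathbb R\times\mathbb R^4:\ \zeta_0\ne0,\ \|\zeta'\|\le\Gamma|\zeta_0|\}.$$

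**Lemma 1.** From a machine and an integer $\Gamma\ge1$, one can compute rational square matrices $M^+,M^-$, a matrix $\Sigma$ with five rows, and a row vector $\ell$ with the following properties.

(a) If the machine is mortal, there is $n_0$ such that no sequence $w_0,\dots,w_{n_0}$ with $w_{j+1}\in\{M^+w_j,M^-w_j\}$ has all $\Sigma w_j$ in $\mathcal K$.

(b) If it is immortal, there are signs $\varsigma_j$ and an infinite sequence $w_{j+1}=M^{\varsigma_j}w_j$ with $\Sigma w_j=(1,\zeta_j')$, $\|\zeta'_j\|\le3$, $\|w_j\|\le4$ and $\varsigma_j\ell w_j\ge1/3$.

*Proof.* We may assume that the machine has a transition. Give distinct rational codes $[\cdot]\in[0,1]$ to the symbols and to the pairs (state, scanned symbol). Choose an integer $b\ge2$ such that distinct codes differ by at least $3\Gamma/b$.

For each transition $(q,s)\to(q',s',\text{right})$ and each symbol $t$, define the *instruction*
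$$(\gamma,l,r,\iota)\mapsto\big([q',t],\ [s']+l/b,\ b(r-[t]),\ b(\gamma-[q,s])\big).$$
It pushes $s'$ on the stack $l$ and pops $t$ from the stack $r$. For left moves, exchange $l$ and $r$. An infinite run gives an orbit with $\gamma\in[0,1]$, $l,r\in[0,2]$ and $\iota=0$, where a half-tape $t_0t_1\dots$ is stored as $\sum_i[t_i]b^{-i}$.

Conversely, consider an orbit in the ball of radius $\Gamma$. The bound on $\iota$ forces each instruction after the first to start from the pair produced by its predecessor. Suppose a pop of $t$ matches an earlier push of $s'$ on the value $l_0$. By induction, the intervening matched pairs restore the stack exactly, so the pop produces $b([s']-[t])+l_0$. Hence $b|[s']-[t]|\le2\Gamma$ and $t=s'$. The unmatched pops specify an initial tape, so the orbit describes a run of the same length.

Write the instructions as $5\times5$ matrices $A_1,\dots,A_m$ acting on $(1,\gamma,l,r,\iota)$. For $w=(v_1,\dots,v_m,\upsilon)\in\mathbb R^{5m+1}$, put $\Sigma w:=\sum_iv_i$ and $\ell w:=\upsilon$. Let $\Sigma_0$ be the first row of $\Sigma$ and $\Sigma'$ the other four. Using a block shift, as is standard for reducing to two matrices [18], define
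$$M^+w:=\Big(\sum_iA_iv_i,\,0,\dots,0,\ 4\upsilon-2\Sigma_0w\Big),$$
$$M^-w:=(0,v_1,\dots,v_{m-1},\ 4\upsilon+2\Sigma_0w).$$

In a sequence as in (a), $m$ consecutive minus signs would give $\Sigma w=0\notin\mathcal K$. After the first plus sign only one block is nonzero, and every later plus sign applies one instruction to it. A long sequence therefore gives a long run, which proves (a).

For (b), execute instruction $i$ by $i-1$ minus signs followed by a plus sign, and take $\upsilon_j=2\sum_{i\ge0}\varsigma_{j+i}4^{-i-1}$. ∎

### B. The Plant and the Controller

We describe (1) by *channels*. A channel has a value $v$ and an invertible weight $W$, and contributes the block $Wv$ to $y$ or $u$. Its held value $\hat v$ is $W^{-1}$ times the held block, and its *error* is $v-\hat v$. The value of a sensor channel is linear in the plant state. The value of an actuator channel is linear in held sensor values. Weights equal 1 unless stated otherwise.

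Let $\Lambda$ be a large integer. A *filter* is a plant state with $\dot\phi=(\Lambda/\varepsilon)(v-\phi)$, whose input $v$ is linear in held actuator values. Its *residual* is $\rho=\phi-v$. If the input jumps by $\Delta$ in slot $k$, Assumption 1 gives
$$\|\rho(t_{k+1})\|\le e^{-\Lambda}(\|\rho(t_k)\|+\|\Delta\|),\qquad \|\phi(t_{k+1})-\phi(t_k)\|\le\|\rho(t_k)\|+\|\Delta\|. \tag{5}$$

The sensor nodes are $\mathsf S,\mathsf T,\mathsf O,\mathsf P_i,\mathsf Q_i,\mathsf R_i$, and the actuator nodes are $\mathsf A,\mathsf C,\mathsf U,\mathsf F_i,\mathsf G_i$, where $i=1,2$.

**Procedure**

**1) Constants.** Put $R:=\lceil116\bar h/(\bar p\varepsilon)\rceil$, $\nu:=1/(200R^3)$ and $\Gamma:=4/\nu^2$, and apply Lemma 1. Put
$$M_1^\pm:=M^\pm,\qquad M_2^+:=\tfrac{11}{2R^2}I,\qquad M_2^-:=22I.$$
Take an integer $L\ge\|M_i^+\|+\|M_i^-\|+\|\ell\|+\|\Sigma_0\|$ for $i=1,2$. Put $\Omega:=10^4L$ and $\omega:=\nu/(14R\Omega)$. Let $\kappa>0$ be the rational number chosen in the proof of Lemma 2, and put $N:=\lceil1/(\kappa\varepsilon)\rceil$.

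**2) Amplifier.** A filter $\xi\in\mathbb R^2$ has the input
$$11\hat a+(H-11I)\hat c,\qquad H:=\tfrac12\begin{bmatrix}0&0\\1&1\end{bmatrix}.$$
Node $\mathsf S$ carries $s=\xi$. Node $\mathsf A$ carries $a=\hat s$ with weight $\Lambda$. Node $\mathsf C$ carries $c=\hat s$ with weight $\operatorname{diag}\{6,\Lambda\}$.

**3) Processor.** Two *registers* $x_1,x_2$ are plant states with the dimension of $w$. Nodes $\mathsf P_i,\mathsf Q_i,\mathsf R_i$ carry channels $p_i,q_i,r_i$, each with value $x_i$, and $\mathsf O$ carries $o=x_1$. These seven channels are the *data sensors*. Nodes $\mathsf F_i$ and $\mathsf G_i$ carry, respectively,
$$f_i=g_i=M_i^+(\hat p_i-\hat q_i)+M_i^-(\hat q_i-\hat r_i).$$
Node $\mathsf C$ carries two more channels. The first, $\pi$, lists the held values of all data sensors and has weight $\Omega$. The second is
$$\chi=8\Big((1+\nu)\hat s^{(1)}-\omega^{-1}\Sigma_0(\hat o-\hat r_1),\ \ \nu\omega^{-1}\Sigma'(\hat o-\hat r_1)\Big).$$
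With $\hat\pi_i$ the block of $\hat\pi$ that copies $\hat r_i$, the registers obey
$$\dot x_{3-i}=\kappa(\hat f_i-\hat g_i-\hat\pi_{3-i}),\qquad i=1,2. \tag{6}$$

**4) Clock.** There are $2N+5$ *phases*, in which nodes are *called* with the ranks shown in brackets. First for $i=1$ and then for $i=2$, we have:

- an opening phase, calling $\mathsf P_i\,[4]$, $\mathsf Q_i\,[3]$, $\mathsf F_i\,[3]$, $\mathsf R_i\,[2]$;
- $N$ phases without calls;
- a closing phase, calling $\mathsf F_i\,[3]$, $\mathsf G_i\,[2]$.

The last phase calls $\mathsf O\,[2]$.

Put $\hat\psi_0:=\hat a^{(1)}$. For $1\le j\le2N+6$, a scalar filter $\phi_j$ has the input $\hat\psi_{j-1}$. For each phase $j$, node $\mathsf T$ carries $\theta_j=\phi_j$ with weight $\Lambda$, and $\mathsf U$ carries $\psi_j=\hat\theta_j$ with weight $5\Lambda$. We call $\phi_j,\hat\theta_j,\hat\psi_j$ the *clock variables*.

A node called in phase $j$ with rank $\varrho$ receives a *trigger* channel of weight $\varrho\Lambda$. Its value is $\phi_{j+1}$ for a sensor node and $\hat\theta_j$ for an actuator node. To the opening trigger of $\mathsf F_i$ we add $\delta_i/(3\Lambda)$, where
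$$\delta_1:=\ell(\hat p_1-\hat r_1),\qquad \delta_2:=\Sigma_0(\hat p_2-\hat r_2)-\frac{\omega}{80R}\hat\theta_j.$$
Triggers affect priorities only; their held values are not used.

**5) Choice of $\Lambda$.** Choose $\Lambda$ large enough for Section IV. There, every $O(\cdot)$ has a constant that is independent of $\Lambda$ and computable from Step 1. Each requirement asks that such a constant, multiplied by $1/\Lambda$ or by $e^{-\Lambda}$ times a fixed power of $\Lambda$, be smaller than a known positive number. Hence a suitable $\Lambda$ is computable. The number $n_0$ is not used.

All matrices are rational. Without the network, $\dot\xi=(\Lambda/\varepsilon)(H-I)\xi$, the filters $\phi_j$ form a stable cascade, and $\dot x_i=-\kappa x_i$. Thus $A_{\rm p}+B_{\rm p}D_{\rm c}C_{\rm p}$ is Hurwitz.

The *program* is the following sequence of updates. It starts with $\mathsf S,\mathsf A$. Each phase then contributes $\mathsf T,\mathsf U$ and its called nodes in order of decreasing rank, where $\mathsf Q_i$ and $\mathsf F_i$ may come in either order. The program has $n_*:=4N+25$ updates.

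**Remark 2.** While $\mathsf C$ is denied access, the amplifier grows by a factor near 11 between updates of $\mathsf S$. We will show that, once the amplifier is large, this can continue only if the program is executed and the processor produces an orbit in $\mathcal K$. An update of $\mathsf C$ then ends the growth permanently. □

## IV. Stability and $\mathcal H_\infty$ Performance Analysis

We take $\bar\epsilon\equiv0$ except in the last step of Theorem 1. The letter $K$ denotes constants that may depend on the constructed system and on $n_0$, but not on the solution or on the network within Assumption 1.

The first lemma shows that only the amplifier can cause instability. Let $J_k$ be the norm of the jump of $(\hat s,\hat a,\hat c)$ in slot $k$.

**Lemma 2.** There are a norm $V$ and $\delta_0>0$ such that $V_k:=V(\bar x_k)$ satisfies
$$\mathbb E[V_{k+1}^2\mid\mathcal F_k]\le(1-\delta_0)V_k^2+K\,\mathbb E[J_k^2\mid\mathcal F_k]. \tag{7}$$

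*Proof.* Let $V$ be a linear combination, with coefficients at least 1, of the norms of all weighted errors, all residuals and both registers. If $V=0$, then $\xi=H\xi$, so $\xi=0$ and the whole state vanishes. Thus $V$ is a norm.

Give $s,a,c$ the coefficient 1. Their updates add at most $KJ_k$ to the other terms. Among the remaining objects, a sensor channel feeds the actuator channels that use it, an actuator channel feeds the filters that use it, and a filter feeds the channels that measure it. These relations have no cycle, so we can choose coefficients backwards along them.

A filter receives the coefficient $2\varpi+2$, where $\varpi$ is the sum of coefficient times weight over the channels that measure it. By (5), the filter and these channels change $V$ by at most $-\|\rho\|+(2\varpi+1)\|\Delta\|$. A channel receives a coefficient that exceeds, by at least 1, the increase its update causes downstream per unit of weighted error. With $\mathcal E_k$ the largest priority, an update thus contributes at most $-\mathcal E_k+KJ_k$.

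It remains to account for the motion of the registers. Let $\varpi_0$ be the sum of the coefficients of the data sensors. The channels they feed have no successors, and the weighted gains into those channels do not involve $\kappa,N,\Lambda$. So $\varpi_0$ is independent of these numbers. Choose $\kappa$ with
$$8\kappa\bar h(2\varpi_0+1)\le\bar p/12.$$
Throughout slot $k$, the bracket in (6) is within $4\mathcal E_k$ of $-x_{3-i}(t_k)$. Hence a register $x$ moves by at most $\kappa h_k(\|x\|+4\mathcal E_k)$, and its norm changes by at most $\kappa h_k(4\mathcal E_k-\|x\|)$. Give each register the coefficient $\varpi_0+1$. Then
$$V_{k+1}\le V_k-Z_k-(\mathbb 1_k-\bar p/12)\mathcal E_k+KJ_k,$$
where $\mathbb 1_k$ indicates delivery and $Z_k:=\sum\|\rho(t_k)\|+\kappa\varepsilon\sum_i\|x_i(t_k)\|$.

We have $\mathcal E_k+Z_k\le V_k\le K(\mathcal E_k+Z_k)$. Put $V':=V_k-Z_k\ge\mathcal E_k$. The square of $V'-(\mathbb 1_k-\bar p/12)\mathcal E_k$ is at most $V'^2-V'\mathcal E_k/2$ after a delivery, and at most $V'^2+\bar pV'\mathcal E_k/4$ after a loss. Its conditional mean is therefore at most $V_k^2-Z_k^2-\bar p\mathcal E_k^2/4$. Young's inequality gives (7). ∎

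Let $k_0<k_1<\cdots$ be the slots in which $\mathsf S$ is updated. *Lap* $n$ consists of the slots $k_n\le k<k_{n+1}$, and it is *complete* if $k_{n+1}$ exists. A complete lap is *free* if $\mathsf C$ is not updated in it, and *full* otherwise.

At $t_{k_n}$, let $d_n$ and $\eta_n$ be the errors of $s$ and $c$, and let $\rho_n$ be the residual of $\xi$. Lap $n$ is *clean* if $\|\rho_n\|<\|d_n\|/\Lambda$. Let $n_1$ be the first clean free lap, and let $n_2$ be the first later lap that is not free. Either index may be infinite. The laps $n_1\le n<n_2$ form the *growth period*.

**Lemma 3.** Along every realization:

(a) $\sum_{k<k_0}J_k^2\le K\|\bar x_0\|^2$, and the sum of $J_k^2$ over lap $n$ is $O(\|d_n\|^2)$;

(b) $\sum_{n\le n_1}\|d_n\|^2\le K\|\bar x_0\|^2$;

(c) for $n_1\le n<n_2$, laps $n$ and $n+1$ are clean, $\mathsf A$ is updated in lap $n$, $d_n^{(2)}=O(\|d_n\|/\Lambda)$, and $10\le\|d_{n+1}\|/\|d_n\|\le12$;

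(d) if $n_2<\infty$, then $\sum_{n\ge n_2}\|d_n\|^2\le K\|d_{n_2}\|^2$.

*Proof.* Since $\mathsf S$ wins at $t_{k_n}$, the error $\eta_n^a$ of $a$ at that time and $\eta_n$ satisfy
$$\|\eta^a_n\|\le\|d_n\|/\Lambda,\qquad|\eta_n^{(1)}|\le\|d_n\|/6,\qquad|\eta_n^{(2)}|\le\|d_n\|/\Lambda. \tag{8}$$
After the update of $\mathsf S$, these errors are $\eta_n^a+d_n$ and $\eta_n+d_n$. Each stays constant until its node is updated, and is then zero for the rest of the lap. Similarly, $\hat a$ and $\hat c$ jump at most once each before $k_0$. This proves (a).

Put $m_n:=\|d_n\|+\|\rho_n\|$, so that $m_0\le K\|\bar x_0\|$. If the input of $\xi$ changes by $\Delta_n$ in a complete lap, then
$$d_{n+1}=\Delta_n+\rho_{n+1}-\rho_n,\qquad\rho_{n+1}=O(e^{-\Lambda}m_n).$$
Thus $m_{n+1}=O(m_n)$ always, and $m_{n+1}=O(\Lambda e^{-\Lambda}m_n)$ if lap $n+1$ is not clean.

In a complete clean lap, $\mathsf A$ must be updated. Otherwise its priority at $t_{k_{n+1}}$ would be at least $(\Lambda-1)\|d_n\|>\|d_{n+1}\|$. For such a lap we obtain
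$$\begin{aligned}\text{free:}\quad&d_{n+1}=11d_n+O(\|d_n\|/\Lambda),&&\eta_{n+1}=\eta_n+d_n,\\ \text{full:}\quad&d_{n+1}=Hd_n+(H-11I)\eta_n+O(\|d_n\|/\Lambda),&&\eta_{n+1}=0.\end{aligned} \tag{9}$$
In the free case the next lap is clean, and (8) gives $d_n^{(2)}=\eta_{n+1}^{(2)}-\eta_n^{(2)}=O(\|d_n\|/\Lambda)$. This proves (c).

For (b), let lap $n<n_1$ be complete. If laps $n-1$ and $n$ are clean, both are full. Then $\eta_n=0$ and $m_{n+1}\le\frac34m_n$, because $\|H\|=1/\sqrt2$. Each unclean lap $j\ge1$ spoils this estimate for at most the two steps $n=j,j+1$, and it is entered with the factor $O(\Lambda e^{-\Lambda})$. For large $\Lambda$ this factor outweighs both steps. Hence $m_n=O((3/4)^nm_0)$ for $n\le n_1$.

For (d), write $n=n_2$ and $v=d_n^{(1)}$. The following identities hold up to $O(|v|/\Lambda)$. Applying (8) and (9) to lap $n-1$ gives
$$d_n=(v,0),\qquad\eta_n=(bv,0),\qquad b\in[5/66,7/66].$$
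As long as the laps are complete, lap $n$ is full and $d_{n+1}=(-11b,(1+b)/2)\,v$. Lap $n+1$ is then clean, and $d_{n+1}^{(2)}$ is too large for it to be free. Hence
$$d_{n+2}=\big(0,(1-21b)/4\big)\,v,\qquad\text{with }|1-21b|>1/2.$$

Call lap $j$ *locked* if it is clean, $\eta_j=0$ and $|d_j^{(1)}|\le|d_j^{(2)}|/2$. Lap $n+2$ is locked. A complete locked lap cannot be free. Moreover, $Hd_j$ has first entry zero and second entry of modulus at least $|d_j^{(2)}|/4$. By (9), the next lap is locked and $m_{j+1}\le\frac34m_j$. This proves (d). ∎

Long runs of losses can make the errors of the data sensors large. The next lemma shows that such errors cannot disturb a free lap. For a node other than $\mathsf C$, its *reduced priority* is its priority with the data sensor channel, if any, omitted. Let $B_k$ be the largest reduced priority at $t_k$ plus $4\Lambda\sum\|\rho(t_k)\|$, where the sum runs over all filters.

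**Lemma 4.** If a data sensor is updated in slot $k$ of a free lap, its error at $t_k$ has norm $j_k\le B_k/(1000L)$.

*Proof.* In a slot with a loss or a data sensor update, all filter inputs are constant. Each filter then moves by exactly the decrease of its residual norm, and it enters any one node with weight at most $4\Lambda$. Hence $B_{k+1}\le B_k+Lj_k$, where $j_k:=0$ for a loss.

Let $\Pi_k$ be the norm of the error of $\pi$, and suppose that $\Omega\Pi_k>2B_k$. The priority of $\mathsf C$ is at least $\Omega\Pi_k$. So the selected node is either $\mathsf C$ or a node whose data sensor error exceeds $\Omega\Pi_k/2>B_k$. A loss preserves the supposed inequality. So does a data sensor update, since then
$$\Pi_{k+1}\ge j_k-\Pi_k\ge j_k/2,\qquad B_{k+1}\le(1+L)j_k.$$
Thus $\mathsf S$ cannot be selected before $\mathsf C$ is updated.

Consequently $\Omega\Pi_k\le2B_k$ throughout a free lap, including its endpoints. Therefore $j_k\le\Pi_k+\Pi_{k+1}\le(4B_k+2Lj_k)/\Omega$, which gives the claim. ∎

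During an execution of the program, clock channels and triggers become *pending* as follows:

- $\theta_1$, at the update of $\mathsf A$;
- $\psi_j$ and the actuator triggers of phase $j$, at the update of $\mathsf T$ in phase $j$;
- $\theta_{j+1}$, if present, and the sensor triggers of phase $j$, at the update of $\mathsf U$ in phase $j$.

A channel stays pending until its node is next updated. Give $\theta_j$ rank 1 and $\psi_j$ rank 5. After $\mathsf S,\mathsf A$, following the program then means always updating a node with a pending channel of highest rank.

**Lemma 5.** (a) Consider an initial part of an execution of the program, during which all clock variables are $O(D)$. Suppose that at its start all trigger errors, and all differences between clock variables, are $O(E)$, where $E\ge e^{-\Lambda}D$. Let $v$ be the jump of $\hat\psi_0$. Then at sampling times, apart from changes of the terms $\delta_i$, a clock channel or trigger has error $v+O(E)$ if it is pending and $O(E)$ otherwise. From the end of the program until the next update, all these errors are $O(e^{-\Lambda}D)$, and all clock variables equal $\hat\psi_0+O(e^{-\Lambda}D)$.

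(b) Let lap $n$ be clean and free, and put $D:=\|d_n\|$. If all clock variables are bounded by $2D$ in this lap and in the preceding slot, then the updates of the lap are exactly one execution of the program.

*Proof.* (a) Each variable in the chain $\hat\psi_0,\phi_1,\hat\theta_1,\hat\psi_1,\phi_2,\dots$ after the first is a convex combination of its initial value and past values of its predecessor. The new value of $\hat\psi_0$ passes one held variable at each update of $\mathsf T$ or $\mathsf U$. By (5), it passes a filter before the next sampling time.

Variables not yet reached stay within $O(E)$ of the old value. Variables already reached stay within $O(e^{-\Lambda}D)$ of the new value. The pending channels are exactly those whose value has been reached but whose held value has not. Finally, every trigger is updated after it is reached, and $\hat p_i,\hat r_i$ do not change after the last update of $\mathsf F_i$. This proves (a).

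(b) At $t_{k_n}$ all priorities are at most $D$, and the clock residuals are $O(e^{-\Lambda}D)$. So (a) applies with $E=D/\Lambda$ and $|v|=D+O(D/\Lambda)$. After the update of $\mathsf S$, node $\mathsf A$ has priority $\Lambda D+O(D)$; regard it as pending with rank 1.

We argue by induction over the updates. While the program is followed, at most seven data sensors are updated. As long as $B_k\le6\Lambda D$, Lemma 4 shows that together they change any reduced priority by less than $0.05\Lambda D$. A node with a pending channel of rank $\varrho$ thus has reduced priority within $0.05\Lambda D+O(D)$ of $\varrho\Lambda D$. The same holds with $\varrho=0$ for the other nodes except $\mathsf C$. In particular, $B_k\le6\Lambda D$ persists.

The next updated node is not $\mathsf C$, and by Lemma 4 its priority exceeds its reduced priority by at most $0.006\Lambda D$. It therefore has the highest pending rank.

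At the end of the program, the errors of $a,f_i,g_i$ are zero. By (a), all reduced priorities are $O(\Lambda e^{-\Lambda}D)$, except that of $\mathsf S$, which is $11D+O(D/\Lambda)$. Hence $B_k\le12D$, and Lemma 4 shows that the next updated node is $\mathsf S$. ∎

We say that the processor is *normal* with *token* $w$ if
$$\hat f_i=\hat g_i=0,\quad\hat p_i=\hat q_i=\hat r_i\ \ (i=1,2),\qquad\hat r_2=x_2,\qquad\hat o=x_1,\qquad w=\hat o-\hat r_1.$$

**Lemma 6.** Omit $\hat\pi$ from (6). After two consecutive executions of the program, from any state and with any timing, the processor is normal. One execution maps a normal processor with token $w$ to a normal processor with token
$$(\kappa T_2M_2^{\pm})(\kappa T_1M_1^{\pm})w. \tag{10}$$
Here $T_i\ge1/\kappa$ is the time between the two updates of $\mathsf F_i$. The sign of $M_i^\pm$ is plus exactly when the first of them precedes the update of $\mathsf Q_i$.

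*Proof.* Start from a normal processor. Register $x_1$ is at rest until $\mathsf F_2$ is updated. After the updates of $\mathsf P_1$, $\mathsf Q_1$ and $\mathsf R_1$, the value $f_1$ equals $M_1^+w$, $M_1^-w$ and $0$, respectively. Hence $\hat f_1=M_1^\pm w$ for a time $T_1$ and zero afterwards, while $\hat g_1$ stays zero. So $x_2$ moves by $\kappa T_1M_1^\pm w$ and comes to rest. The same argument applies to $i=2$, and the update of $\mathsf O$ restores normality. Updates are at least $\varepsilon$ apart, so $T_i\ge N\varepsilon\ge1/\kappa$.

From an arbitrary state, the first closing phase gives $\hat f_1=\hat g_1$, which stops $x_2$. Whenever $x_i$ is at rest during its opening phase, we get $\hat p_i=\hat q_i=\hat r_i=x_i$. The following closing phase then gives $\hat f_i=\hat g_i=0$ and stops $x_{3-i}$. Applying this for $i=2,1,2$ proves the first claim. ∎

Finally, put $\zeta=(\zeta_0,\zeta'):=\Sigma(\hat o-\hat r_1)/(\omega\hat s^{(1)})$. Then $\|\chi\|=8|\hat s^{(1)}|Q(\zeta)$, where $Q(\zeta):=\|(1+\nu-\zeta_0,\nu\zeta')\|$. Direct estimates give
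$$Q(\zeta)\le1+\nu/2\ \Longrightarrow\ \zeta_0\ge\nu/2,\ \|\zeta'\|\le2/\nu\ \Longrightarrow\ \zeta\in\mathcal K, \tag{11}$$
$$\zeta_0\in[3\nu,1],\ \|\zeta'\|\le3\ \Longrightarrow\ Q(\zeta)^2\le1-2\nu. \tag{12}$$

### A. The Mortal Case

**Theorem 1.** If the machine is mortal, the constructed loop is EMSISS and has a finite $\mathcal H_\infty$ level. The constants in (3) and (4) are uniform over all networks satisfying Assumption 1.

*Proof. Step 1: the state at the start of the growth period.* Let $\vartheta:=k_{n_1+1}+1$, with $\vartheta=\infty$ if there is no growth period. This is a stopping time. By Lemma 3, $\sum_{k<\vartheta}J_k^2\le K\|\bar x_0\|^2$. Put $\mu:=V_\vartheta$. Summing (7) up to $\vartheta$ and using Fatou's lemma gives
$$\mathbb E[\mu^2;\ \vartheta<\infty]\le K\|\bar x_0\|^2. \tag{13}$$
At $t_\vartheta$ the error of $a$ is $d_{n_1+1}$, so $\mu\ge\|d_{n_1+1}\|>0$.

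*Step 2: a large amplifier requires a valid token.* Let $z\ge z_0$, where $z_0>1$ is a large constant that may depend on $\Lambda$. Consider $n_1<n\le n_2$ with $D:=\|d_n\|\ge z\mu$.

During the growth period, the held values of $\mathsf C$ are constant and bounded by $K\mu$. The clock variables are convex combinations of their values at $t_\vartheta$ and later values of $\hat a^{(1)}$. By Lemma 3(c), they are bounded by $K\mu+\frac{10}9D\le2D$ through lap $n$. So, if $n<n_2$, lap $n$ executes the program by Lemma 5(b).

At $t_{k_n}$ we have $\hat a=\hat s$, and hence $d_n=10\hat s+(H-11I)\hat c+\rho_n$. For large $z_0$, the held values of $\mathsf C$ are at most $D/\Lambda$. With (8), this gives $D=10|\hat s^{(1)}|+O(D/\Lambda)$. The priority of $\mathsf C$ is at most $D$, so
$$36+64Q(\zeta)^2\le100+O(1/\Lambda),\qquad\text{and thus}\quad Q(\zeta)\le1+\nu/4. \tag{14}$$

*Step 3: the growth period ends.* Let $n(z)$ be the first index considered in Step 2, if there is one. Then $\|d_{n(z)}\|\le12z\mu$. Let $\mathcal A_z$ be the event that $n(z)$ exists and that the $n_0+2$ laps starting with it are free. On $\mathcal A_z$ they all execute the program. Let $T$ be their total duration.

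Compare the processor with a copy that has the same values at the start of these laps and the same sampling and update times, but with $\hat\pi$ omitted from (6). The difference starts at zero and is driven by an input bounded by $K\mu$. The number of updates is fixed, and the registers move linearly in time between them. Hence the difference is at most $K\mu(1+T)^K$.

By Lemma 6, the tokens of the copy at the last $n_0+1$ lap boundaries form, up to positive factors, a sequence as in Lemma 1(a). So $\Sigma w\notin\mathcal K$ for one of them. At that boundary, (11) and (14) show that the values of $Q$ for the copy and for the true processor differ by at least $\nu/4$. Since $|\hat s^{(1)}|\ge z\mu/11$ there, we obtain
$$K(1+T)^K\ge z\quad\text{on }\mathcal A_z.$$

From any stopping time, the time needed for $(n_0+2)n_*$ updates is dominated by $\bar h$ times a sum of that many geometric variables with parameter $\bar p$. All its moments are therefore bounded. Applying this at $k_{n(z)}+1$, Markov's inequality gives $\mathbb P(\mathcal A_z\mid\mathcal F_\vartheta)\le Kz^{-3}$.

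Outside $\mathcal A_z$, the quantity $D^*:=\sup_{n_1<n\le n_2}\|d_n\|$ is at most $12^{n_0+2}z\mu$. Integrating the tail bound yields $\mathbb E[(D^*)^2\mid\mathcal F_\vartheta]\le K\mu^2$. By Lemma 3, $\sum_{k\ge\vartheta}J_k^2\le K(D^*)^2$. With (13), we get $\mathbb E\sum_kJ_k^2\le K\|\bar x_0\|^2$, and summing (7) gives
$$\sum_k\mathbb E\|\bar x_k\|^2\le K\|\bar x_0\|^2. \tag{15}$$

*Step 4: decay and quantization errors.* Applying (15) conditionally from slot $k$ shows that $\mathbb E\|\bar x_{k^*}\|^2\le K\mathbb E\|\bar x_k\|^2$ for all $k\le k^*$. Sum over $k$ and use (15) again. For a large fixed $k^*$, this gives $\mathbb E\|\bar x_{k^*}\|^2\le\frac14\|\bar x_0\|^2$ for all admissible timings and tie-breaks.

Now allow $\|\bar\epsilon_k\|\le r$. A *policy* assigns $(h_k,\tau_k,\bar\epsilon_k,\sigma_k)$, subject to (2), to each of the finitely many loss histories of length $k<k^*$. By backward induction, the supremum of $\mathbb E\|\bar x_{k^*}\|^2$ over policies bounds its value for every admissible solution. The tuples consisting of a unit initial state, $\bar\alpha$, $\bar\beta$ and a policy form a compact set, because (2) is a closed condition. The expectation is continuous on this set.

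Hence there is $r_0>0$ such that the expectation is at most $1/2$ for $r\le r_0$. Otherwise, a limit as $r\to0$ would contradict the bound $1/4$. Use homogeneity when $r\le r_0\|\bar x_0\|$, and the bound $\|\bar x_{k+1}\|\le K(\|\bar x_k\|+\|\bar\epsilon_k\|)$ otherwise. This gives
$$\mathbb E\|\bar x_{k^*}\|^2\le\tfrac12\|\bar x_0\|^2+K\max_{k<k^*}\|\bar\epsilon_k\|^2.$$
Iterating over blocks of $k^*$ slots proves (3). Summing over the blocks and using $\|\bar z_k\|\le K\|\bar x_k\|$ proves (4). ∎

### B. The Immortal Case

**Theorem 2.** If the machine is immortal, there is an initial state such that, with $\bar\epsilon\equiv0$ and on every network satisfying Assumption 1,
$$\min\{\mathbb E\|\bar x_k\|^2,\ \mathbb E\|\bar z_k\|^2\}\ge10^{-2}\cdot50^{\,\bar pk/(2n_*)}\qquad\text{for all }k.$$

*Proof.* Take $w_j,\varsigma_j$ from Lemma 1(b). Call a state *ready*, with index $j$ and amplitude $Y>0$, if:

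1. $\hat s=\hat a=(Y,0)$, $\xi^{(2)}=0$, $|\xi^{(1)}-11Y|\le Y/\Lambda^3$, and all held values of $\mathsf C$ are zero;
2. the clock variables are within $Y/\Lambda^3$ of $Y$, and the trigger errors are at most $Y/\Lambda^3$;
3. the processor is normal with token $\omega Y\zeta_0w_j$, where $\zeta_0\in[3\nu,1]$;
4. the registers and their held samples have norm at most $5R\omega Y$.

A ready state with $j=0$ and $Y=1$ exists: take $x_1=\hat o=\omega w_0$ and all other processor variables zero. Start there, and divide the updates into consecutive *rounds* of $n_*$ updates.

A round is *good* if it takes at most $2n_*/\bar p$ slots. By Markov's inequality, each round is good with conditional probability at least $1/2$. Since $n_*\le29N$ and $\kappa N\le2/\varepsilon$, a good round lasts at most $R/\kappa$.

We claim that a good round takes a ready state to a ready state with index $j+1$ and amplitude $Y^+\ge10Y$.

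Until the first update, $\mathsf S$ has priority $10Y+O(Y/\Lambda^3)$. Condition 4 gives $\Omega\|\pi\|\le\nu Y$. By (12), the squared priority of $\mathsf C$ is at most
$$\big(36+64(1-2\nu)+\nu^2\big)Y^2<(100-\nu)Y^2.$$
All other priorities are below $Y$. So $\mathsf S$ is updated first, and $\hat s$ becomes $(Y^+,0)$ with $Y^+=11Y+O(Y/\Lambda^3)$. Then $\mathsf A$, whose priority is about $10\Lambda Y$, is updated.

While the program is followed, all processor variables are $O(Y)$, because the elapsed time is at most $R/\kappa$. The priority of $\mathsf C$ is also $O(Y)$, since $\hat s^{(2)}=0$. Apply Lemma 5(a) with $D=Y$, $E=Y/\Lambda^3$ and $v=Y^+-Y$. A pending channel of rank $\varrho$ gives its node the priority $\varrho\Lambda v+O(Y)$, and all other priorities are $O(Y)$. By induction, the round executes the program.

After the update of $\mathsf P_i$, the squared priority of $\mathsf F_i$ minus that of $\mathsf Q_i$ is $6\Lambda v\tilde\delta_i+O(Y^2)$, where $\tilde\delta_i$ is the change of $\delta_i$ since the start of the round. For $i=1$, we have $\tilde\delta_1=\omega Y\zeta_0\ell w_j$, which has sign $\varsigma_j$ and modulus at least $\omega\nu Y$. Thus (10) uses $M^{\varsigma_j}$.

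For $i=2$, put $\tilde\zeta:=\kappa T_1\zeta_0$. Then
$$\tilde\delta_2=\omega Y\Big(\tilde\zeta-\frac1{8R}\Big)+O(Y/\Lambda^3).$$
So $M_2^+$ is used only if $\tilde\zeta\ge1/(16R)$, and $M_2^-$ only if $\tilde\zeta\le1/(4R)$.

By Lemma 6, the new token is $\omega Y^+\zeta_0^+w_{j+1}$. Recall that $\kappa T_i\in[1,R]$. Up to a factor $1+O(\Lambda^{-3})$, the two cases give, respectively,
$$\zeta_0^+=\frac{\kappa T_2\tilde\zeta}{2R^2}\in\Big[\frac1{32R^3},\frac12\Big]\qquad\text{and}\qquad\zeta_0^+=2\kappa T_2\tilde\zeta\in\Big[2\zeta_0,\frac12\Big].$$
In both cases $\zeta_0^+\in[3\nu,1]$, which is condition 3. Each register moves by at most $4R\omega Y^+$, which preserves condition 4. Conditions 1 and 2 follow from (5) and Lemma 5(a). This proves the claim.

Let $\Xi_j:=2^j$ if the first $j$ rounds are good, and $\Xi_j:=0$ otherwise. This is a submartingale with $\Xi_0=1$. The number $j(k)\le k+1$ of the round that contains slot $k$ is a bounded stopping time for it, so $\mathbb E\,\Xi_{j(k)}\ge1$.

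When $\Xi_{j(k)}>0$, we have $j(k)\ge\bar pk/(2n_*)$ and $\|\hat s(t_k)\|\ge10^{j(k)-1}$. Therefore
$$\|\hat s(t_k)\|^2\ge10^{-2}\cdot50^{\,\bar pk/(2n_*)}\,\Xi_{j(k)}.$$
Take expectations, and note that $\hat s$ is a block of $\bar x_k$ and $\Lambda\hat s$ is a block of $\bar z_k$. ∎

## V. Consequences for Stability Tests

**Theorem 3.** Fix any network satisfying Assumption 1. No algorithm, given a rational system (1) with 16 nodes under TOD, decides any one of the following properties:

- EMSISS;
- finiteness of the $\mathcal H_\infty$ level;
- convergence $\mathbb E\|\bar x_k\|^2\to0$ from all initial states when $\bar\epsilon\equiv0$.

This remains true under the promise that $A_{\rm p}+B_{\rm p}D_{\rm c}C_{\rm p}$ is Hurwitz and that one of two cases holds. Either the loop has all three properties on every network satisfying Assumption 1, or it has a solution that diverges exponentially in mean square on each of them.

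*Proof.* The Procedure is computable, and by Theorems 1 and 2 its output satisfies the promise. Each property holds exactly when the machine is mortal. An algorithm would therefore contradict Hooper's theorem. ∎

TOD belongs to the quadratic protocols of [6], [9], so Theorem 3 applies to that class as well.

For fixed $\varepsilon$, define $h_{\rm mati}\in[\varepsilon,\infty]$ as the supremum of those $h\ge\varepsilon$ for which the lossless, delay-free loop is EMSISS uniformly over $h_k\in[\varepsilon,h]$. Put $h_{\rm mati}:=\varepsilon$ if there is no such $h$.

**Corollary 1.** (a) For no constant $\varrho\ge1$ does an algorithm compute $h_{\rm mati}$ within the factor $\varrho$ for all rational 16-node loops under TOD.

(b) Fix a network satisfying Assumption 1, and a test that always terminates and accepts only loops that are EMSISS on it. The test rejects infinitely many loops that are EMSISS on every network satisfying Assumption 1.

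*Proof.* For (a), take $\bar h>\varrho^2\varepsilon$. The constructed loop has $h_{\rm mati}\ge\bar h$ in the mortal case and $h_{\rm mati}=\varepsilon$ otherwise, so the approximation would decide mortality. For (b), if there were only finitely many such rejections, the test together with a finite table would decide mortality. ∎

**Remark 3.** Part (b) covers LMI and sum-of-squares tests whose grid size, horizon and polynomial degree are any computable functions of the data. For example, take $\varepsilon=1$ ms, $\bar h=10$ s and $\bar p=0.01$. Every sound terminating test for a lossless, delay-free network with period 1 ms rejects some loop that tolerates all intervals between 1 ms and 10 s together with 99% packet loss. □

**Remark 4.** The constructed loops are of high order, use exact integrators, and have widely different weights. Our results concern methods that apply to all loops and do not limit the usefulness of LMIs on typical ones. They are also consistent with the guarantees for sufficiently small intervals in [1], [2], since here $\varepsilon$ is fixed before the plant is chosen. □

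## VI. Conclusion

We proved that mean-square stability, EMSISS and finiteness of the $\mathcal H_\infty$ level are undecidable for linear NQCSs with 16 nodes under TOD, on every network satisfying Assumption 1. For a fixed lower bound on the intervals, the MATI cannot be approximated within any constant factor. Conservatism is therefore unavoidable in every sound terminating test for this model. It remains open whether the same holds for two nodes, for plants of fixed order, or for plants without integrators when the intervals have a density.
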